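# Minimax Rates for Mixed-Frequency Time Series Forecasting via Depth-Separable Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-separable neural networks align mixed-frequency series through subnetworks shared across series. Wang, Zhu and Li (2026) bounded their prediction error under weak dependence by $T^{-2\gamma^*/(4\gamma^*+1)}$, up to logarithms, with a constant that grows polynomially in the number of series. We raise the exponent to the optimal value $2\gamma^*/(2\gamma^*+1)$ under a weaker dependence condition. For a regularized network we then determine the minimax rate, up to logarithms, jointly in the sample size, the dimensions, the noise level and the dependence coefficient $\vartheta$. With $d_0$ responses, the shared stages are learned as if from $d_0T$ observations. Dependence contributes an additive term $(\vartheta/T)^\kappa$, where $\kappa=\min\{2\gamma^*,(2\gamma^*+1)/(\gamma^*+2),1\}$. All three regimes of $\kappa$ occur.

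## 1 Introduction

Economic forecasters often predict low-frequency series from many predictors that are recorded more frequently. The depth-separable neural network (DSNN) of Wang, Zhu and Li (2026) does so in three stages. Two networks, each shared across series, bring the predictors to a common frequency, and a third produces the forecast. The main theorem of that paper concerns hierarchical composition models of effective smoothness $\gamma^*$, and processes with Rio's (2000) dependence coefficient $\theta=\theta_{\infty,T}$. After tuning, it bounds the excess risk of least squares by $(\theta^2/T)^{2\gamma^*/(4\gamma^*+1)}$ for $\theta\ge1$, up to logarithms and a polynomial in the dimensions.

Related theory falls into two groups, according to how dependence is measured.

1. **Independence or mixing.** For independent data, the optimal rate $T^{-2\gamma^*/(2\gamma^*+1)}$ is attained by deep networks up to logarithms (Schmidt-Hieber, 2020; Kohler and Langer, 2021). Kurisu et al. (2025) extend this to exponentially $\beta$-mixing series. Ziemann and Tu (2022) and Deb and Mukherjee (2024) identify settings in which slow mixing leaves the leading term unchanged.
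2. **Lipschitz-type weak dependence.** These conditions allow non-mixing processes, but the known rates are slower. Alquier et al. (2013) use Rio's coefficient for slow rates and turn to uniform mixing for fast ones. Under exponential $\tau$-mixing, a related but different condition, Halgryn et al. (2026) obtain $T^{-\gamma^*/(\gamma^*+1)}$ for composition models.

The benefit of shared representations is familiar from multi-task learning (Maurer et al., 2016). The closest result for dependent data is that of Zhang et al. (2024), who treat uniformly mixing tasks after a burn-in period. These works leave three questions about the DSNN open: (a) whether its slower exponent is caused by dependence; (b) how much parameter sharing gains; and (c) how the optimal error grows with the dependence coefficient.

This paper answers them in turn. First, least squares over fully connected Lipschitz DSNNs attains the exponent $2\gamma^*/(2\gamma^*+1)$, and the number of predictors enters only logarithmically. Secondly, a regularized DSNN attains, per response and up to logarithms,

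$$
\sum_{j=1}^3\left(\frac{\sigma^2\min(r_j,d_0)}{d_0T}\right)^{\frac{2\gamma_j}{2\gamma_j+1}}+\left(\frac{\vartheta}{T}\right)^{\kappa},
\qquad
\kappa=\min\left\{2\gamma^*,\ \frac{2\gamma^*+1}{\gamma^*+2},\ 1\right\}. \tag{1.1}
$$

Here $r_j$ and $\gamma_j$ are the output dimension and smoothness of stage $j$, $\sigma$ is the noise level, and $\vartheta$ is at most of order $1+\theta$ for a fixed lag order. Thirdly, we prove matching lower bounds. The main new tool compares empirical and population norms by decomposing the sample simultaneously by time scale and by optimal transport distance.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses what remains open. Proofs are in the Appendix. Throughout, $[k]=\{1,\dots,k\}$, $v_+=\max(v,0)$ and $\nu f=\int f\,d\nu$. Lipschitz constants and balls refer to the $\ell_\infty$ norm unless stated otherwise. We write $\mathcal N(\mathcal U,\delta)$ for the sup-norm covering number with centers in $\mathcal U$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the quantities $C,l_j,\mathcal P_j$ introduced in Section 3.

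## 2 Methodology

### 2.1 Data and Model Settings

In each low-frequency period $t$ we observe a vector $\mathbf x[t]$. It contains a response $\mathbf y[t]\in\mathbb R^{d_0}$, the values of $d_1$ low-frequency predictors, $Q$ values of each of $d_2$ medium-frequency predictors, and $SQ$ values of each of $d_3\ge1$ high-frequency predictors. For a lag order $K$, the model is

$$
\mathbf y[t]=m_0(X_t)+\boldsymbol\epsilon[t],\qquad X_t=(\mathbf x[t-1],\dots,\mathbf x[t-K])\in\mathbb R^D,
$$

where $D=K(d_0+d_1+Qd_2+SQd_3)$. The sample is $\mathbf x[1],\dots,\mathbf x[T]$, and $n=T-K\ge4$.

The process is strictly stationary. Let $\mathcal A_t$ be the $\sigma$-field generated by $\{\mathbf x[t']:t'\le t\}$, so that $X_t$ is $\mathcal A_{t-1}$-measurable. Let $\mu$ be the law of $X_t$, and let $\mu_n$ be the empirical measure of $X_{K+1},\dots,X_T$.

### 2.2 Depth-Separable Neural Network (DSNN)

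The architecture of Wang et al. (2026) combines three maps.

- The map $g_1:\mathbb R^S\to\mathbb R^{r_1}$ acts on each high-frequency series within each medium-frequency period. Together with the original ones, this gives $d_2+r_1d_3$ medium-frequency series.
- The map $g_2:\mathbb R^Q\to\mathbb R^{r_2}$ acts on each of these within each low-frequency period. In all, this gives $D_3=d_0+d_1+r_2(d_2+r_1d_3)$ low-frequency series.
- The map $g_3:\mathbb R^{KD_3}\to\mathbb R^{d_0}$ acts on $K$ lags of the result.

The composite map is written $g_3*g_2*g_1$. Put $r_3=d_0$ and $(d_{\mathrm{in},1},d_{\mathrm{in},2},d_{\mathrm{in},3})=(S,Q,KD_3)$. For classes $\mathcal C_j$ of scalar functions, $\mathcal C_3*\mathcal C_2*\mathcal C_1$ denotes the composite maps in which every component of $g_j$ lies in $\mathcal C_j$.

The least squares estimator (LSE) over a class $\mathcal F$ is a measurable minimizer of $\sum_{t=K+1}^T\|\mathbf y[t]-m(X_t)\|_2^2$. With $\mathcal R(m)=\mathbb E\|\mathbf y[t]-m(X_t)\|_2^2$, we study the excess risk per response,

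$$
\mathcal E(\widehat m)=d_0^{-1}\,\mathbb E[\mathcal R(\widehat m)-\mathcal R(m_0)].
$$

## 3 Theoretical Properties

We combine an approximation bound (Proposition 1) with a generalization bound (Proposition 2) to bound the prediction error (Theorem 1). Theorem 2 gives the lower bound.

**Definition 1 (Hierarchical composition model).** Fix $C\ge1$. For $p\ge1$ let $k=\lceil p\rceil-1$. A function $\phi:[-1,1]^d\to[-1,1]$ is $(p,C)$-smooth if its partial derivatives of order at most $k$ are bounded by $C$, and those of order $k$ are $(p-k)$-Hölder with constant $C$.

Let $\mathcal P\subset[1,\infty)\times\mathbb N_+$ be finite and nonempty. The class $\mathcal H(d_{\rm in},0,\mathcal P)$ consists of the coordinate projections on $[-1,1]^{d_{\rm in}}$. For $l\ge1$, the class $\mathcal H(d_{\rm in},l,\mathcal P)$ consists of all $\phi(f_1,\dots,f_d)$, where $(p,d)\in\mathcal P$, $\phi$ is $(p,C)$-smooth, and $f_i\in\mathcal H(d_{\rm in},l-1,\mathcal P)$.

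Projections are $(p,C)$-smooth, so these classes increase with $l$. For $l_j\ge1$, set

$$
\mathcal H_j=\mathcal H(d_{\mathrm{in},j},l_j,\mathcal P_j),\quad
\mathcal F_*=\mathcal H_3*\mathcal H_2*\mathcal H_1,\quad
\gamma_j=\min_{(p,d)\in\mathcal P_j}\frac pd,\quad \gamma^*=\min_j\gamma_j .
$$

The stages may have different smoothness. On a bounded support, every target considered by Wang et al. (2026) belongs to such a class after rescaling, with the same $\gamma^*$.

**Definition 2 (The DSNN classes).** For an integer $A$ and $\delta\in(0,1/2]$, let $\mathcal G_j(\delta)$ be the set of fully connected ReLU networks $g:[-1,1]^{d_{\mathrm{in},j}}\to[-1,1]$ such that

- the depth is $\lceil A\log(1/\delta)\rceil$ and the width is $\lceil A\delta^{-1/(2\gamma_j)}\rceil$;
- all weights and biases are at most $\delta^{-A}$ in absolute value;
- $g$ reads at most $A$ input coordinates and is $A$-Lipschitz.

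Let $\mathcal G_j^\circ(\delta)$ consist of the members of $\mathcal G_j(\delta)$ at sup-distance at most $\delta$ from $\mathcal H_j$. The Lipschitz class and the regularized class are

$$
\mathcal F_{\rm DSNN}=\mathcal G_3(\delta_3)*\mathcal G_2(\delta_2)*\mathcal G_1(\delta_1),\qquad
\mathcal F^\circ_{\rm DSNN}=\mathcal G^\circ_3(\delta_3)*\mathcal G^\circ_2(\delta_2)*\mathcal G^\circ_1(\delta_1).
$$

Wang et al. (2026) control the Lipschitz constant through a product of spectral norms, whereas we constrain it directly.

**Assumption 1 (Boundedness and noise).** (i) $X_t\in\mathcal X=[-1,1]^D$. (ii) $m_0\in\mathcal F_*$. (iii) For some $\sigma>0$ and all $\mathbf v\in\mathbb R^{d_0}$,

$$
\mathbb E\big[\exp(\mathbf v^\top\boldsymbol\epsilon[t])\mid\mathcal A_{t-1}\big]\le\exp(\sigma^2\|\mathbf v\|_2^2/2).
$$

For conditionally centered errors, (i) and Hoeffding's lemma give (iii) with $\sigma^2=d_0$. They give $\sigma^2=1$ if the error coordinates are conditionally independent. Condition (iii) implies $\mathcal R(m)-\mathcal R(m_0)=\mu\|m-m_0\|_2^2$.

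**Proposition 1 (Approximation error bound).** *There is an integer $A$, depending only on $C,l_j,\mathcal P_j$, such that for every $\delta\in(0,1/2]$, each $f\in\mathcal H_j$ is within sup-distance $\delta$ of a member of $\mathcal G_j(\delta)$. Consequently,*

$$
\sup_{m_0\in\mathcal F_*}\ \inf_{m\in\mathcal F^\circ_{\rm DSNN}}\|m-m_0\|_\infty\lesssim\delta_1+\delta_2+\delta_3 .
$$

We fix this $A$ from now on. The construction adapts those of Yarotsky (2017), Gühring et al. (2020) and Lu et al. (2021). Shi et al. (2026) control a computable upper bound on the Lipschitz constant when $p>d/2+1$. We need only the constant itself, but for all $p\ge1$.

**Assumption 2 (Weak dependence).** There is $\vartheta\ge1$, possibly depending on $n$, such that for every 1-Lipschitz $\phi:\mathcal X\to\mathbb R$ and every $k\le n$,

$$
\Big|\sum_{t=1}^k\big\{\mathbb E[\phi(X_t)\mid\mathcal A_0]-\mu\phi\big\}\Big|\le\vartheta\quad\text{almost surely}.
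$$

The coefficient $\theta_{\infty,T}$ of Wang et al. (2026) bounds the same conditional deviation for all functions of $T$ future observations that are 1-Lipschitz for the sum of Euclidean distances. In the sum above, each of the first $K$ terms is at most 2 in absolute value. The other terms form a $K$-Lipschitz function of future observations in that sense. Hence Assumption 2 holds with $\vartheta=K(\theta_{\infty,T}+2)$.

**Proposition 2 (Generalization error bound).** *Suppose that Assumptions 1(i) and 2 hold.*

*(i) If $\mathcal U$ is a class of $\Lambda$-Lipschitz functions $\mathcal X\to[-2,2]$ with $\Lambda\ge1$, then*

$$
\mathbb E\sup_{u\in\mathcal U}(\mu u^2-6\mu_nu^2)_+\lesssim\frac{\Lambda\vartheta\log\{2\mathcal N(\mathcal U,1/n)\}}{n}.
$$

*(ii) Let $\mathcal H=\mathcal H(D,l_1+l_2+l_3,\bigcup_j\mathcal P_j)$ and $f_0\in\mathcal H$. With $\kappa$ as in (1.1),*

$$
\mathbb E\sup_{f\in\mathcal H}\big\{\mu(f-f_0)^2-1100\,\mu_n(f-f_0)^2\big\}_+\lesssim\left(\frac\vartheta n\right)^{\kappa}\log^6(nD).
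$$

As in Mendelson (2015) and Ziemann and Tu (2022), one-sided comparisons suffice. The reason is that the in-sample error needs no dependence condition. Under Assumption 1, the LSE over any class $\mathcal F$ of maps $\mathcal X\to[-1,1]^{d_0}$ satisfies

$$
\frac1{d_0}\mathbb E\,\mu_n\|\widehat m-m_0\|_2^2\le2\inf_{m\in\mathcal F}\|m-m_0\|_\infty^2+\frac{8\sigma^2\log\mathcal N(\mathcal F,1/n)}{d_0n}+\frac{12}n. \tag{3.1}
$$

This is proved in Section A.1.3. Let $\operatorname{clip}(v)$ be the point of $[1/n,1/2]$ nearest to $v$, and put

$$
\eta_j=\frac{\sigma^2\min(r_j,d_0)}{d_0n},\qquad\bar\eta=\frac{\sigma^2+\vartheta}n .
$$

**Theorem 1 (Prediction error bound).** *Suppose that Assumptions 1 and 2 hold.*

*(i) With $\delta_1=\delta_2=\delta_3=\operatorname{clip}\{(\bar\eta\log^3n)^{\gamma^*/(2\gamma^*+1)}\}$, the LSE over $\mathcal F_{\rm DSNN}$ satisfies*

$$
\mathcal E(\widehat m)\lesssim(\bar\eta\log^3n)^{\frac{2\gamma^*}{2\gamma^*+1}}+\bar\eta\log D .
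$$

*(ii) With $\delta_j=\operatorname{clip}\{(\eta_j\log^3n)^{\gamma_j/(2\gamma_j+1)}\}$, the LSE over $\mathcal F^\circ_{\rm DSNN}$ satisfies*

$$
\mathcal E(\widehat m)\lesssim\sum_{j=1}^3(\eta_j\log^3n)^{\frac{2\gamma_j}{2\gamma_j+1}}+\frac{\sigma^2\log D}n+\left(\frac\vartheta n\right)^\kappa\log^6(nD).
$$

In fixed dimensions and up to logarithms, part (i) replaces $(\theta^2/T)^{2\gamma^*/(4\gamma^*+1)}$ by $(\theta/T)^{2\gamma^*/(2\gamma^*+1)}$. Part (ii) moves the dependence into a separate term with a strictly larger exponent, and its estimator does not use $\vartheta$.

For the lower bound, each stage must have enough inputs to support its roughest component. Put $(e_1,e_2,e_3)=(S,Q,d_1+d_2+d_3)$.

**Theorem 2 (Minimax lower bound).** *Let $0<\sigma\le1$ and $4(K+1)\le\vartheta\le n$. Suppose that each $\mathcal P_j$ contains a pair $(p_j,\tilde d_j)$ with $p_j/\tilde d_j=\gamma_j$ and $\tilde d_j\le e_j$. If $(\sqrt3-1)/2<\gamma^*<1$, suppose also that*

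*(T) some stage $j$ with $\gamma_j=\gamma^*$ has $l_j\ge3$, $\tilde d_j<e_j$, and a pair with $p=1$ in $\mathcal P_j$.*

*Then there is $c>0$, depending only on $C,l_j,\mathcal P_j$ and $K$, such that*

$$
\inf_{\widehat m}\ \sup\ \mathcal E(\widehat m)\ge c\left\{\sum_{j=1}^3\eta_j^{\frac{2\gamma_j}{2\gamma_j+1}}+\left(\frac\vartheta n\right)^\kappa\right\}.
$$

*The infimum is over all estimators, and the supremum is over all processes satisfying Assumptions 1 and 2.*

Under these conditions and for fixed $K$, Theorem 1(ii) is optimal within a factor $\log^6(nD)$.

The interval $(\sqrt3-1)/2<\gamma^*<1$ is exactly where the middle exponent in (1.1) is strictly the smallest. Condition (T) lets the model contain a threshold link $v\mapsto(v-c)_+$. Adding such a link does not change $\gamma^*$ in this interval, so $\kappa$ cannot be improved as a function of $\gamma^*$. In the hard case, a small but persistent offset decides where the threshold is crossed, and a Lipschitz-type coefficient barely detects it.

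As an example, let $\mathcal P_1=\{(1,2)\}$, $l_1\ge3$, $S\ge3$ and $\gamma_2,\gamma_3\ge2$, with $\sigma=1$ and $K,\vartheta,r_1,r_2$ bounded. Wang et al. (2026) give the rate $T^{-1/3}$. Formula (1.1) gives $(d_0T)^{-1/2}+T^{-4/5}$, so additional responses help until $d_0$ is of order $T^{3/5}$.

**Remark 1.** By (3.1) and Proposition 2(i), the LSE over any uniformly bounded, uniformly Lipschitz class has stochastic error of order $\vartheta\log\{2\mathcal N(\mathcal F,1/n)\}/n$. This applies to the original norm-constrained estimator. If the approximation bound of Wang et al. (2026) is granted, that estimator therefore also attains the exponent $2\gamma^*/(2\gamma^*+1)$. Our theorems do not use that bound, because its proof does not check that the approximating networks meet the norm constraint.

**Remark 2.** The processes used for Theorem 2 are ergodic and have i.i.d. errors independent of the past. The couplings in the proof also give $\theta_{\infty,k}\le\sqrt D\,\vartheta$ for all $k$. In fixed dimensions, (1.1) is thus also the minimax rate in terms of Rio's coefficient.

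## 4 Conclusion and Discussion

A bounded weak dependence coefficient does not slow the DSNN in fixed dimensions. With many responses, parameter sharing reduces the cost of frequency alignment until the error reaches that of the final stage or the term $(\vartheta/T)^\kappa$.

Three questions remain. First, the bounds match only up to logarithms, and Theorem 1(ii) requires the regularized class. Second, for $(\sqrt3-1)/2<\gamma^*<1$, models that fail (T) may admit a better dependence exponent. Third, the results concern exact minimizers with known smoothness, and we have not addressed computation or adaptation.

# Appendix

We repeatedly use the following consequence of Jensen's inequality. If $\lambda>0$ and $\mathbb Ee^{\lambda W_v}\le1$ for all $v$ in a finite set $V$, then

$$
\mathbb E\max_vW_v\le\frac{\log|V|}\lambda,\qquad\mathbb E\max_v(W_v)_+\le\frac{\log(2|V|)}\lambda. \tag{A.1}
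$$

## A.1 Proofs of Main Results

### A.1.1 Proof of Proposition 1

We first approximate one $(p,C)$-smooth function $\phi$, after mapping its domain affinely to $[0,1]^d$.

*Local polynomials.* Let $k$ be a positive multiple of 3 and $M=k^2$. For $z\in\{0,\dots,M\}^d$, put $\chi_z(x)=\prod_i(1-|Mx_i-z_i|)_+$. Let

$$
P_z(x)=\sum_{|\alpha|<p}c_\alpha(z)(x-z/M)^\alpha
$$

be the Taylor polynomial of $\phi$ at $z/M$, where $|c_\alpha(z)|\le C'=O(1)$. The $\chi_z$ form a partition of unity, so $\phi_M=\sum_z\chi_zP_z$ satisfies $\|\phi_M-\phi\|_\infty\lesssim M^{-p}$. Almost everywhere,

$$
\nabla\phi_M=\sum_z\chi_z\nabla P_z+\sum_z(P_z-\phi)\nabla\chi_z=O(1+M^{1-p})=O(1).
$$

*Computing the factors.* Fix a residue $e\in\{0,1,2\}^d$ and consider the cubes $I_z=\{x:\|Mx-z\|_\infty\le1\}$ with $z\equiv e\pmod3$. They are separated by gaps of length $1/M$. Write $z=ka+b$, with $a\in\{0,\dots,k\}^d$ and $b\in\{0,\dots,k-1\}^d$, so that $b\equiv e\pmod 3$.

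On the union of these cubes, $a_i$ equals a continuous piecewise linear function of $Mx_i$, and $b_i$ equals such a function of $Mx_i-ka_i$. Both functions have $O(k)$ pieces and bounded slopes. Setting $c_\alpha=0$ off the grid, we have

$$
c_\alpha(z)+C'=\sum_{b'}\Big(\sum_{a'}\{c_\alpha(ka'+b')+C'\}(1-\|a-a'\|_1)_+-2C'\|b-b'\|_1\Big)_+,
$$

where $a'$ and $b'$ run over the ranges of $a$ and $b$. A network of bounded depth and width $O(k^d)$ thus computes $c_\alpha(z)/C'$ and $x-z/M$ exactly on these cubes. Truncate its outputs to $[-1,1]$.

The functions $\{1-\operatorname{dist}(Mx_i,e_i+3\mathbb Z)\}_+$ are computed exactly on $[0,1]$ using $O(\log M)$ composed tent maps. Their product equals $\chi_z$ on $I_z$ and vanishes off the cubes. Summing over $e$ and $\alpha$ expresses $\phi_M/C'$ as a sum of $O(1)$ products of $O(1)$ network outputs.

*Multiplication.* Let $\mathsf s$ be the piecewise linear interpolant of $v^2$ on $[0,1]$ with mesh $2^{-N}$. It is a ReLU network of bounded width and weights and of depth $O(N)$ (Yarotsky, 2017, Proposition 2). The map

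$$
(v,v')\mapsto\mathsf s(|v+v'|/2)-\mathsf s(|v-v'|/2)
$$

sends $[-1,1]^2$ into $[-1,1]$ and vanishes when $vv'=0$. Its difference from $vv'$ has sup-norm and Lipschitz constant $O(2^{-N})$. By induction, the same holds for products of boundedly many factors.

Replace each product in $\phi_M$ in this way. Each resulting error is continuous and vanishes off the corresponding cubes. On a cube the factors are $O(M)$-Lipschitz, so the error has size $O(2^{-N})$ and Lipschitz constant $O(M2^{-N})$. Take $N=\lceil p\log_2M\rceil$ and truncate the output to $[-1,1]$. The resulting network has error $O(M^{-p})$, Lipschitz constant $O(1)$, depth $O(\log M)$, width $O(M^{d/2})$, and parameters of size $M^{O(1)}$.

*Composition.* A member of $\mathcal H_j$ is a tree of $O(1)$ smooth functions and reads $O(1)$ coordinates. Approximate each node with a sufficiently large $M\asymp\delta^{-1/p}$, and equalize depths using $v=v_+-(-v)_+$. All nodes are $O(1)$-Lipschitz, so the first claim follows for large $A$.

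Finally, suppose that the components of each $g_j$ are $A$-Lipschitz. Changing one stage at a time gives

$$
\|g_3*g_2*g_1-g_3'*g_2'*g_1'\|_\infty\le A^2\sum_j\|g_j-g_j'\|_\infty. \tag{A.2}
$$

This proves the second claim. ∎

### A.1.2 Proof of Proposition 2

(i) Apply Lemma A.3 and (A.1) to the $\Lambda$-Lipschitz functions $u^2/4$, with $u$ in a minimal $1/n$-cover. Passing from the cover to $\mathcal U$ costs at most $28/n$.

(ii) Let $\Lambda\ge1$ be a common Lipschitz constant for $\mathcal H$, and let $\mathcal U=\{|f-f_0|/(2\Lambda):f\in\mathcal H\}$. By Lemma A.1, this class meets the hypothesis of Lemma A.4 with $s=\max(1,1/\gamma^*)$ and $\ell\asymp\log(nD)$. Put $x=\vartheta\ell/n$. The claim is trivial if $x\ge1$, so assume $x<1$.

Let $J=\lfloor\log_2n\rfloor$ and $\tau_k=J2^{-k}$. For $u\in[0,1]$,

$$
u^2\le25\tau_J^2+100\sum_{k=0}^J\tau_k^2\mathbf 1\{u>5\tau_k\},\qquad
\sum_{k=0}^J\tau_k^2\mathbf 1\{u>\tau_k\}\le\tfrac43u^2 .
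$$

Apply Lemma A.4 at each $\delta=2^{-k}$. Since $100\cdot8\cdot\frac43<1100$,

$$
\mathbb E\sup_{u\in\mathcal U}(\mu u^2-1100\mu_nu^2)_+\lesssim\frac{J^2}{n^2}+J^5\sup_{0<\delta\le1}\delta^2\min\big\{1,(x\delta^{-s})^{\frac s{s+1}},x\delta^{-s-1}\big\}.
$$

The function under the last supremum is continuous and piecewise monomial. Its breakpoints are $x^{1/s}\le x^{1/(2s+1)}$, and it increases up to the first of them. Its values at the two breakpoints and at $\delta=1$ are

$$
x^{2/s},\qquad x^{(s+2)/(2s+1)},\qquad x .
$$

The largest of these is $x^\kappa$. As $\kappa\le1$, the claim follows. ∎

### A.1.3 Proof of Theorem 1

We prove (3.1) by the offset method (Liang et al., 2015; Ziemann and Tu, 2022). Put

$$
W(m)=\sum_{t=K+1}^T\big\{4\boldsymbol\epsilon[t]^\top(m-m_0)(X_t)-\|(m-m_0)(X_t)\|_2^2\big\}.
$$

For fixed $\bar m\in\mathcal F$, the definition of the LSE gives

$$
\mu_n\|\widehat m-m_0\|_2^2\le2\mu_n\|\bar m-m_0\|_2^2-\frac4n\sum_t\boldsymbol\epsilon[t]^\top(\bar m-m_0)(X_t)+\frac{W(\widehat m)}n .
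$$

The middle term has mean zero. By Assumption 1(iii) and successive conditioning, $\mathbb E\exp\{W(m)/(8\sigma^2)\}\le1$ for fixed $m$. All coordinates of $\boldsymbol\epsilon[t]$ and $m-m_0$ are bounded by 2. Hence moving $m$ by $1/n$ in sup-norm changes $W(m)$ by at most $12d_0$. Applying (A.1) to a $1/n$-cover proves (3.1).

Let $H_j=\delta_j^{-1/\gamma_j}\log^3n$. For either DSNN class, (3.1), Proposition 1 and Lemma A.2 give

$$
\frac1{d_0}\mathbb E\,\mu_n\|\widehat m-m_0\|_2^2\lesssim\sum_j(\delta_j^2+\eta_jH_j)+\frac{\sigma^2\log D+1}n. \tag{A.3}
$$

(i) For each $i\in[d_0]$, apply Proposition 2(i) and Lemma A.2 to $\{m_i-m_{0,i}:m\in\mathcal F_{\rm DSNN}\}$. Averaging over $i$ and using (A.3) yields

$$
\mathcal E(\widehat m)\lesssim\sum_j(\delta_j^2+\bar\eta H_j)+\bar\eta\log D .
$$

(ii) By (A.2), every $m\in\mathcal F^\circ_{\rm DSNN}$ is within $O(\sum_j\delta_j)$ of a member of $\mathcal F_*$. Each coordinate of a member of $\mathcal F_*$ lies in the class $\mathcal H$ of Proposition 2(ii). Let $Z_i$ be the supremum in that proposition for $f_0=m_{0,i}$. Then

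$$
\mu(\widehat m_i-m_{0,i})^2\lesssim\mu_n(\widehat m_i-m_{0,i})^2+\sum_j\delta_j^2+Z_i .
$$

Average over $i$, take expectations, and use (A.3).

In both parts, the stated $\delta_j$ give the claimed bound. Clipping at $1/n$ lowers $H_j$ and adds only $O(n^{-2})$. If clipping occurs at $1/2$, the claim follows from $\mathcal E(\widehat m)\le4$. ∎

### A.1.4 Proof of Theorem 2

In this proof, constants may also depend on $K$.

**Step 1: reduction to one stage.** For stage $j$, select $e_j$ predictor coordinates $w[t]$ of $\mathbf x[t]$ as follows.

- For $j=1$, take the first $S$ values of the first high-frequency series.
- For $j=2$, take its first value in each of the $Q$ medium-frequency periods.
- For $j=3$, take the first value of each predictor series.

All unused predictor coordinates are set to zero. Let the other two stages be projections. Then $\mathcal F_*$ contains every map with $m_{0,i}(X_t)=f_i(w[t-1])$, provided that $f_i\in\mathcal H(e_j,l_j,\mathcal P_j)$ and at most $r_j$ of the $f_i$ are distinct.

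Write $(p,d,\gamma)=(p_j,\tilde d_j,\gamma_j)$. For $M=k^d$, let $G$ be the set of centers of the $M$ congruent subcubes of $[-1,1]^d$. Fix a smooth function $b$ with values in $[0,1]$, supported in $(-1,1)^d$, with $b(0)=1$. For $\omega\in\{0,1\}^G$, define

$$
u_\omega(v)=\Delta\sum_{z\in G}\omega_z\,b(k(v-z)),\qquad\Delta=c_0M^{-\gamma}=c_0k^{-p}.
$$

These functions are $(p,C)$-smooth for a sufficiently small constant $c_0\le1/(4\pi)$. Below, "take $M\ge v$" means that $M$ is the smallest $d$th power that is at least $v$.

The error coordinates are i.i.d. with density $\varphi(v)=(2/\sigma)\cos^2(\pi v/\sigma)$ on $[-\sigma/2,\sigma/2]$, independent of the predictors. Assumption 1 then holds in all the constructions. Since $\int\{(\sqrt\varphi)'\}^2=\pi^2/\sigma^2$,

$$
\int\big\{\sqrt{\varphi(v)}-\sqrt{\varphi(v-\Delta)}\big\}^2dv\le\pi^2\Delta^2/\sigma^2. \tag{A.4}
$$

We give all bits independent uniform priors and bound the Bayes risk at an independent test regressor. This regressor contains lagged responses, which also carry information about the bits.

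**Step 2: the noise terms.** We use Assouad's method (Tsybakov, 2009). Let the $w[t]$ be i.i.d. and uniform on $G$. Then $X_t$ is independent of $\mathcal A_0$ for $t\ge K+2$, so Assumption 2 holds.

Put $r=\min(r_j,d_0)$ and split the responses into $r$ groups of size at most $2d_0/r$. Give each group its own function $u_\omega$, and take $M\ge\eta_j^{-1/(2\gamma+1)}$.

The sample and the test regressor are functions of $T+K\le2n$ i.i.d. pairs $(w[t-1],\mathbf y[t])$ and two further independent points of $G$. One of these points is the test location. By (A.4) and subadditivity, flipping one bit changes the law of the pairs by a squared Hellinger distance of at most

$$
2n\cdot\frac1M\cdot\frac{2d_0}r\cdot\frac{\pi^2\Delta^2}{\sigma^2}\le4\pi^2c_0^2\le\frac14 .
$$

The total variation distance is therefore at most $1/2$. For each response and test location, the Bayes squared error is then at least $\Delta^2/8\asymp\eta_j^{2\gamma/(2\gamma+1)}$.

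**Step 3: persistent designs.** Now choose a stage with $\gamma=\gamma^*$, and give all responses the same regression function. Let $V_t$ be a stationary Markov chain on $G$. At each step it is redrawn from a law $q$ with probability $\beta$, and otherwise it stays fixed. We use two designs.

*Design I.* Each period is active independently with probability $a=1/2$. Put $w[t]=V_t$ in active periods and $w[t]=(1,\dots,1)$ otherwise. The regression function is $u_\omega$. Set $\zeta=2$.

*Design II.* Here $\gamma<1$, so $d\ge2$, and the stage satisfies (T). Let the $Z_t$ be i.i.d. and uniform on $G$, independent of the chain. Call period $t$ active if $Z_t=V_t$, which has probability $a=1/M$. Put $w[t]=(Z_t,\Delta\mathbf 1\{Z_t=V_t\})$, and use the regression function

$$
f_\omega(v,v')=\left(\frac{u_\omega(v)+v'}2-\frac\Delta2\right)_+ .
$$

It composes $u_\omega$, an average and a 1-Lipschitz link, so it is admissible by (T). Set $\zeta=2\Delta/M$.

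In both designs, the activity indicators are i.i.d. and independent of the chain. The regression function vanishes in inactive periods. In active periods it equals $\Delta\omega_{V_t}$ in Design I and $\Delta\omega_{V_t}/2$ in Design II.

To verify Assumption 2, construct a copy of the process with an independent past. At positive times, let it use the same errors, redraws, and activity indicators (Design I) or $Z_t$ (Design II). The two chains agree from the first redraw onward. Before that, the predictors in Design II differ by at most $\Delta$, and only when $Z_t$ equals one of the two chain values.

Condition on the entire past of the original process. For $t\ge1$, the expected discrepancies in $w[t]$ and in $\mathbf y[t+1]$ are then each at most $\zeta(1-\beta)^t$. Each $\mathbf x[t]$ occurs in $K$ regressors. The sum in Assumption 2 is therefore at most

$$
2(K+1)+2K\zeta(1-\beta)/\beta .
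$$

This is at most $\vartheta$ for $\beta=\min(1,4K\zeta/\vartheta)$, which we now fix.

**Step 4: unobserved bits.** By counting expected draws, the chain visits $z$ during $0,\dots,T-1$ with probability at most $q(z)(1+T\beta)$. Consider the event that there is no such visit, that the latest period of the test regressor is active with chain value $z$, and that the $K$ periods before it are inactive.

On this event, neither the sample nor the test regressor depends on $\omega_z$. That bit stays uniform even if all other random variables are revealed. Since $a\le1/2$, the Bayes risk per response is at least

$$
\frac{\Delta^2}{16}\,a\,2^{-K}\sum_{z\in G}q(z)\{1-q(z)(1+T\beta)\}_+. \tag{A.5}
$$

Put $x=\vartheta/n\le1$, and recall that $T\le2n$. In Design I we have $1+T\beta\le17K/x$. We apply (A.5) three times.

- In Design I, let $q$ be uniform and take $M\ge34K/x$. The bound is of order $\Delta^2\asymp x^{2\gamma}$.
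- In Design I, let $M=2^d$ and give one point the mass $x/(34K)$. The bound is at least of order $x$.
- In Design II, let $q$ be uniform and take $M\ge(64K/x)^{1/(\gamma+2)}$. Then $M\ge4$ and $T\beta\le16KM^{-1-\gamma}/x\le M/4$. The bound is of order $\Delta^2/M\asymp x^{(2\gamma+1)/(\gamma+2)}$.

The third case is needed only when $(\sqrt3-1)/2<\gamma<1$. Together the cases give the order $x^\kappa$. Taking the largest of this bound and the three bounds from Step 2 completes the proof. ∎

## A.2 Auxiliary Lemmas

Write $B(a,R)=\{y\in\mathcal X:\|y-a\|_\infty\le R\}$ for $a\in\mathcal X$, so that $B(a,2)=\mathcal X$.

**Lemma A.1 (Local entropy of composition models).** *The members of the class $\mathcal H$ in Proposition 2(ii) are $O(1)$-Lipschitz. For $0<\delta\le1$ and $\delta\le R\le2$,*

$$
\log\mathcal N(\mathcal H|_{B(a,R)},\delta)\lesssim(R/\delta)^{1/\gamma^*}\log(2/\delta)+\log D .
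$$

*Proof.* Each node is $dC$-Lipschitz, which gives the first claim. For the second, use induction on the level. At level zero there are $D$ functions.

Let $f=\phi(f_1,\dots,f_d)$. Replace each $f_i$ by an element $\tilde f_i$ of a $\delta/(4dC)$-cover of the previous level on $B(a,R)$. For a given $\tilde f=(\tilde f_i)$, the image $\tilde f(B(a,R))$ lies in a cube of side $O(R)$. Divide its intersection with $[-1,1]^d$ into cells of side at most $c\delta^{1/p}$. Since $p\ge1$ and $\delta\le R\le2$, the number of cells is

$$
O(1+R^d\delta^{-d/p})=O\big((R/\delta)^{d/p}\big).
$$

On each cell, replace $\phi$ by a Taylor polynomial with coefficients rounded to multiples of $c\delta$. For small $c$ the error is at most $\delta/4$, and there are $(2/\delta)^{O(1)}$ choices per cell. This gives a $\delta/2$-cover of the required size. Moving its centers into the class at most doubles the radius. ∎

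**Lemma A.2 (Covering number of the DSNN classes).** *Let $\delta_j\in[1/n,1/2]$ and $H_j=\delta_j^{-1/\gamma_j}\log^3n$. Every nonempty $\mathcal F\subseteq\mathcal F_{\rm DSNN}$ satisfies*

$$
\log\mathcal N(\mathcal F,1/n)\lesssim\sum_j\min(r_j,d_0)H_j+d_0\log D .
$$

*For each $i$, the class $\{m_i:m\in\mathcal F\}$ has log-covering number $O(\sum_jH_j+\log D)$ at the same radius.*

*Proof.* View a member of $\mathcal G_j(\delta_j)$, of depth $L$ and width $w$, as a function of $A$ inputs. It has $O(Lw^2)$ parameters. Changing the layers one at a time shows that perturbing every parameter by at most $\zeta$, within the allowed range, changes the output by at most

$$
\zeta(L+1)\{(w+A+1)\delta_j^{-A}\}^{L+1}=\zeta e^{O(\log^2n)}.
$$

These functions therefore have log-covering number $O(H_j)$ at radius $1/(6A^2n)$.

Each coordinate of $m$ is computed by a tree of depth at most three, with at most $A$ children per node. Its internal nodes are scalar networks, and its leaves are coordinates of $X_t$. Across the $d_0$ trees, at most $A^2\min(r_j,d_0)$ distinct networks of stage $j$ occur.

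List these networks and replace each by an element of the cover. Then record the shape of each tree, the list position of each internal node, and the coordinate at each leaf. Since $d_0\le D$, there are $D^{O(1)}$ records per tree. As in (A.2), this gives a $1/(2n)$-cover, and we move its centers into $\mathcal F$. For a single coordinate, apply the same argument to one tree. ∎

By stationarity, we now label the sample $X_1,\dots,X_n$. The next proof uses a corrector of the kind introduced by Gordin (1969).

**Lemma A.3 (Multiplicative lower tail).** *Under Assumption 2, let $\psi:\mathcal X\to[0,1]$ be $\Lambda$-Lipschitz, and put $\Theta=\max(\Lambda\vartheta,2)$. Then*

$$
\mathbb E\exp\Big\{\frac n{3\Theta}(\mu\psi-6\mu_n\psi)\Big\}\le1 .
$$

*Proof.* Put $Y_t=\psi(X_t)$ and

$$
\Gamma_t=\sum_{t'=t+1}^n\mathbb E[Y_{t'}-\mu\psi\mid\mathcal A_t],\qquad U_t=1-\frac{\Gamma_t}{2\Theta}.
$$

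Then $U_t\in[1/2,3/2]$, $U_n=1$ and $\mathbb EU_0=1$. Since $e^{-v}\le1-v/2$ on $[0,1]$,

$$
e^{-2Y_t/\Theta}U_t\le U_t-\frac{Y_t}{2\Theta}.
$$

Also $\mathbb E[\Gamma_t+Y_t\mid\mathcal A_{t-1}]=\Gamma_{t-1}+\mu\psi$. Hence

$$
\mathbb E[e^{-2Y_t/\Theta}U_t\mid\mathcal A_{t-1}]\le U_{t-1}-\frac{\mu\psi}{2\Theta}\le U_{t-1}e^{-\mu\psi/(3\Theta)} .
$$

Iterating from $t=n$ down to $t=1$ gives the result. ∎

The last lemma is the main step of the paper. Dyadic martingale decompositions are classical; see Peligrad and Utev (2005). We further split each increment by transport distance, so that short moves are charged only a local entropy.

**Lemma A.4 (Comparison of level sets).** *Under Assumption 2, let $\mathcal U$ be a class of 1-Lipschitz functions $\mathcal X\to[0,1]$. Suppose that, for some $s,\ell\ge1$,*

$$
\log\mathcal N(\mathcal U|_{B(a,R)},\delta)\le\ell(R/\delta)^s\quad\text{for all }a\in\mathcal X,\ \ 1/n\le\delta\le1,\ \ \delta\le R\le2 .
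$$

*Let $J=\lfloor\log_2n\rfloor$, $\delta\in[1/n,1]$ and $\xi=\vartheta\ell\delta^{-s}/n$. Then, with a constant depending only on $s$,*

$$
\mathbb E\sup_{u\in\mathcal U}\big\{\mu(u>5J\delta)-8\mu_n(u>J\delta)\big\}_+\lesssim J^2\min\big\{1,\ \xi^{\frac s{s+1}},\ \xi/\delta\big\}.
$$

*Proof.* The bound 1 is trivial. For the bound $\xi/\delta$, let $v$ range over a minimal $\delta$-cover of $\mathcal U$, and put $\psi_v=\min\{1,(v/\delta-J-1)_+\}$. This function is $1/\delta$-Lipschitz. If $\|u-v\|_\infty\le\delta$, then

$$
\mathbf 1\{u>(J+3)\delta\}\le\psi_v\le\mathbf 1\{u>J\delta\}.
$$

Lemma A.3 and (A.1) now give the bound $O(\xi/\delta)$.

It remains to treat $\delta^{s+1}<\xi<1$. Choose an integer $0\le k\le J$ such that $R=2^k\delta$ lies in $(\frac12\xi^{1/(s+1)},\xi^{1/(s+1)}]$.

**Step 1: decomposition in time.** Round all points to a finite subset of $\mathcal X$, moving each by at most $1/n$. Until the last step, $X_t$, $\mu$ and $\mu_n$ refer to the rounded process. It satisfies Assumption 2 with $3\vartheta$, for the original filtration.

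For a block $I=\{t_0+1,\dots,t_0+2^j\}$, define the random probability measure

$$
\nu_I=2^{-j}\sum_{t\in I}\mathbb P(X_t\in\cdot\mid\mathcal A_{t_0}).
$$

By Kantorovich duality, applied to a countable dense set of Lipschitz functions, the Wasserstein distance satisfies $W_1(\nu_I,\mu)\le\rho_j:=3\vartheta2^{-j}$ almost surely.

Let $\bar\nu_j$ be the average of $\nu_I$ over the dyadic blocks of length $2^j$ in $[2^J]$. Because $X_t$ is $\mathcal A_{t-1}$-measurable, $\bar\nu_0$ is the empirical measure of $X_1,\dots,X_{2^J}$. In particular, $\bar\nu_0\le2\mu_n$.

Fix $j<J$ and a threshold $\tau$. We claim that

$$
\mathbb E\sup_{u\in\mathcal U}\Big\{\big(1-\tfrac1J\big)\bar\nu_{j+1}(u>\tau+2\delta)-\bar\nu_j(u>\tau)\Big\}_+\lesssim J\xi^{\frac s{s+1}}. \tag{A.6}
$$

Number the $N=2^{J-j-1}$ blocks of length $2^{j+1}$ in time order by $b\in[N]$. Let $\mathbb E_b$ denote conditional expectation given the past before block $b$. Let $\nu^{(b)}$ be the measure $\nu_I$ of the second half of that block. The tower property gives

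$$
\bar\nu_{j+1}-\bar\nu_j=\frac1{2N}\sum_b\big(\mathbb E_b\nu^{(b)}-\nu^{(b)}\big),\qquad\text{and we note that}\quad\frac{\rho_j}N\le\frac{12\vartheta}n .
$$

Let $\pi_b(a,y)$ be the optimal coupling of $\mu$ and $\nu^{(b)}$ with least Euclidean norm. It is determined by the past before block $b+1$, and $\sum_{a,y}\pi_b(a,y)\|y-a\|_\infty\le\rho_j$.

**Step 2: decomposition by distance.** Put $R_i=2^i\delta$. Fix minimal $\delta$-covers of $\mathcal U$ on $\mathcal X$ and on every ball $B(a,R_i)$, $i\in[k]$. For each $u$, choose a representative in each cover, and define $\hat u(a,y)$ as follows.

- For near pairs, $\|y-a\|_\infty\le\delta$, use $u(a)$.
- In shell $i\in[k]$, $R_i/2<\|y-a\|_\infty\le R_i$, use the value at $y$ of the representative on $B(a,R_i)$.
- For far pairs, $\|y-a\|_\infty>R$, use the value at $y$ of the global representative.

In every case $|\hat u(a,y)-u(y)|\le\delta$. Thus $\psi_u=\mathbf 1\{\hat u>\tau+\delta\}$ lies between $\mathbf 1\{u(y)>\tau+2\delta\}$ and $\mathbf 1\{u(y)>\tau\}$. The first halves of the blocks contribute nonpositively to the expression in braces in (A.6). That expression is therefore at most

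$$
\frac1{2N}\sum_b\Big\{\big(1-\tfrac1J\big)\mathbb E_b\pi_b\psi_u-\pi_b\psi_u\Big\}. \tag{A.7}
$$

We bound the three kinds of pairs separately. For near pairs and shells, we replace $1-1/J$ by 1.

We need one martingale inequality. Let $(Y_b^v)_b$ be bounded nonnegative adapted sequences, indexed by at most $e^h$ values of $v$, where $h\ge1$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$, successive conditioning and (A.1) give, for every $\lambda>0$,

$$
\mathbb E\max_v\Big\{\sum_b\Big(\mathbb E_bY_b^v-Y_b^v-\frac\lambda2\mathbb E_b[(Y_b^v)^2]\Big)\Big\}_+\le\frac{2h}\lambda. \tag{A.8}
$$

*Near pairs.* Let $q_b(a)$ be the mass that $\pi_b$ moves from $a$ by more than $\delta$. Then $q_b(a)\le\mu(a)$ and $\sum_aq_b(a)\le\rho_j/\delta$. The near part of $\pi_b\psi_u$ is

$$
\sum_a\mathbf 1\{u(a)>\tau+\delta\}\{\mu(a)-q_b(a)\}.
$$

Uniformly in $u$, its contribution to (A.7) is at most $(2N)^{-1}\sum_a|\sum_b\{q_b(a)-\mathbb E_bq_b(a)\}|$. By orthogonality of martingale differences and the Cauchy–Schwarz inequality, the expectation of this quantity is at most

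$$
\frac1{2N}\sum_a\Big\{\mu(a)\sum_b\mathbb Eq_b(a)\Big\}^{1/2}\le\frac12\Big(\frac{\rho_j}{N\delta}\Big)^{1/2}\lesssim(\xi R^{s-1})^{1/2}.
$$

*Shell $i$.* Fix $a$ with $\mu(a)>0$, and consider the conditional law $\pi_b(a,\cdot)/\mu(a)$. Let $p_b(a)\le1$ be its mass on the shell, and let $Y_b$ be its integral of $\psi_u(a,\cdot)$ over the shell. Then

$$
Y_b^2\le p_b(a),\qquad\sum_a\mu(a)p_b(a)\le2\rho_j/R_i .
$$

The sequence $(Y_b)$ depends on $u$ only through its representative on $B(a,R_i)$. Apply (A.8) with $h=\ell(R_i/\delta)^s$ for each $a$, and average over $\mu$. The expected supremum of the positive part of this shell's contribution is at most

$$
\frac1{2N}\inf_{\lambda>0}\Big(\frac{2h}\lambda+\frac{\lambda N\rho_j}{R_i}\Big)=\Big(\frac{2h\rho_j}{NR_i}\Big)^{1/2}\lesssim(\xi R_i^{s-1})^{1/2}\le(\xi R^{s-1})^{1/2}.
$$

*Far pairs.* Let $Y_b$ be the far part of $\pi_b\psi_u$. It depends only on the global representative of $u$, and $0\le Y_b\le\rho_j/R$. With $\lambda=2R/(J\rho_j)$, we have $\lambda Y_b^2/2\le Y_b/J$. So (A.8), with $h=\ell(2/\delta)^s$, bounds this contribution by

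$$
\frac{hJ\rho_j}{2NR}\lesssim\frac{J\xi}R .
$$

There are at most $J$ shells. Both $(\xi R^{s-1})^{1/2}$ and $\xi/R$ are $O(\xi^{s/(s+1)})$, so (A.6) follows.

**Step 3: iteration.** Apply (A.6) for $j=0,\dots,J-1$, with $\tau=(J+1+2j)\delta$. Since $J\ge2$, we have $(1-1/J)^J\ge1/4$. Hence, for all $u$,

$$
\bar\nu_J\big(u>(3J+1)\delta\big)\le8\mu_n\big(u>(J+1)\delta\big)+Z,
$$

where $Z\ge0$ and $\mathbb EZ\lesssim J^2\xi^{s/(s+1)}$. The bound $W_1(\bar\nu_J,\mu)\le\rho_J$ gives

$$
\mu\big(u>(3J+2)\delta\big)\le\bar\nu_J\big(u>(3J+1)\delta\big)+\rho_J/\delta,
$$

and $\rho_J/\delta\le6\xi\le6\xi^{s/(s+1)}$. Undoing the rounding shifts each threshold by at most $1/n\le\delta$. Since $3J+3\le5J$, the lemma follows. ∎
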